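# Attainability of the Duality Gap in Discrete Multicarrier Resource Allocation: Two Options versus Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual methods for multicarrier resource allocation are commonly justified by the time-sharing property, which makes the duality gap small for all budgets and demands. This is known not to guarantee the performance of the usual rounding methods. We study whether it helps any polynomial-time method. Let $\Gamma$ be the supremum, over all right-hand sides, of the duality gap of an instance with $N$ subcarriers. For two options per subcarrier and finite $\Gamma$, we find a feasible allocation within $O(N)\Gamma$ of the dual bound under one constraint, and within $O(s^2N^2)\Gamma$ under $s$ constraints. A factor $N^{1-\varepsilon}$ is impossible if shortest lattice vectors are hard to approximate within polynomial factors. For $J\ge3$ options and $\mathrm P\ne\mathrm{NP}$, the best factor for sum rate maximization lies between $J^{N-N^\varepsilon}$ and $J^N$. Both lower bounds use numbers with polynomially many bits. If subcarriers can be shared and the number of users is unbounded, small integers suffice: it is NP-hard to give every user a positive rate even when the gap is zero for every integer demand vector. Our method also approximates the linear discrepancy of a matrix with $N$ columns and rank $d$ within $O(dN^2)$, where the previous factor was exponential.**

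***Index Terms*—Resource allocation, adaptive modulation, duality theory, time-sharing, rounding, linear discrepancy.**

## I. Introduction

Lagrangian relaxation is the standard tool for resource allocation problems (RAPs) in multicarrier systems. Its usual justification is due to Yu and Lui [1]. If every time-shared mixture of allocations can be matched by a single allocation, the duality gap is zero, and for many subcarriers this holds approximately. Görtzen and Schmeink [2] observed that this argument is incomplete for finitely many modulation and coding schemes (MCSs). Dual methods are then rounding methods for a multiple-choice knapsack problem, and the duality gap bounds their loss only from below. They bounded the loss from above by a multiple of the largest rate or power on one subcarrier.

Bounds of this kind go back to [3]. The duality gap has been estimated further in [4]–[7], and algorithms that attain Shapley–Folkman bounds are given in [6], [8]. Such bounds can be exponentially larger than the actual gap of an instance. They leave open the question raised by [1] and [2]: if an instance has a small gap for all budgets and demands, can an allocation of comparable quality be found efficiently?

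Feige and Jozeph [9] constructed linear relaxations whose integrality gap cannot be matched by efficient rounding, under standard assumptions. Their gap refers to a class of instances, whereas time-sharing concerns all right-hand sides of one instance. For a fixed number of variables, the largest gap over all right-hand sides is treated in [10]. For binary variables and errors in the maximum norm, its analogue is the linear discrepancy [11]. To our knowledge, the best polynomial-time approximation factor for linear discrepancy is $O(2^N)$, due to Li and Nikolov [12], and hardness is known for factors below $9/8$ [13].

In this paper, we show that the answer depends sharply on the number of options per subcarrier. With two options, a uniformly bounded gap is attained up to a polynomial factor under any number of constraints. For one constraint the factor is linear in $N$, and this exponent is optimal under a standard lattice assumption. The same results give a polynomial approximation factor for linear discrepancy and, under that assumption, its optimal exponent for two rows. With three options, an exponential factor is unavoidable unless $\mathrm P=\mathrm{NP}$. The objection of [2] then applies to every efficient method.

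Section II defines the problems and the measure of performance. Section III develops the rounding method for two options. Section IV proves the lower bounds, and Section V concludes the paper.

## II. Resource Allocation Problems

Each subcarrier $n=1,\dots,N$ has at most $J$ options, such as being idle or serving a given user with a given MCS. As in [2], the general RAP is

$$\text{maximize}\quad \boldsymbol c^T\boldsymbol x\qquad\text{subject to}\quad \boldsymbol{Ax}\le\boldsymbol b,\quad \sum_j x_{j,n}=1\ \ \forall n,\quad x_{j,n}\in\{0,1\}. \tag{1}$$

The matrix $\boldsymbol A$ has $s$ rows, and all data are rational numbers in binary encoding. Let $P(\boldsymbol b)$ be the optimal value, with $P(\boldsymbol b)=-\infty$ if (1) is infeasible. The value $D(\boldsymbol b)$ of the Lagrangian dual equals that of the linear relaxation.

In the sum rate maximization problem (SRMP), options are power-rate pairs and the only constraint is a power budget. Every subcarrier has the idle option $(0,0)$, and a positive rate needs positive power. Thus $J=2$ is on/off loading, while $J=3$ already arises for one user with two MCSs or two users with one MCS each. The sum power minimization problem (SPMP) has one rate demand per user. The max-min fairness problem (MMFP) maximizes the smallest user rate under a power budget.

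**Definition 1** (Uniform Duality Gap). *The uniform duality gap of an instance is*

$$\Gamma=\sup\{D(\boldsymbol b)-P(\boldsymbol b):\ \boldsymbol b\in\mathbb R^s,\ D(\boldsymbol b)>-\infty\}. \tag{2}$$

Equivalently, every time-shared mixture can be replaced by one allocation that uses no more resources and loses at most $\Gamma$, and $\Gamma$ is the least such number. The time-sharing condition of [1] is the case $\Gamma=0$.

**Definition 2** (Recovery Factor). *A method has recovery factor $f$ if, whenever $\Gamma<\infty$ and $D(\boldsymbol b)>-\infty$, it returns a feasible $\boldsymbol y$ with*

$$D(\boldsymbol b)-\boldsymbol c^T\boldsymbol y\le f\,\Gamma. \tag{3}$$

Following [2], we call the left-hand side the integrality gap of $\boldsymbol y$. Exhaustive search has recovery factor one.

The dual methods of [2] have an exponential factor even for $J=2$. Take powers $p_n=2^{n-1}$ and rates $r_n=(1+n2^{-N}/N)p_n$, so that $\Gamma\le2$. At the budget $2^{N-1}-1$, the relaxed optimum uses only a fraction of subcarrier $N$. Its only feasible rounding transmits nothing.

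## III. Rounding with Two Options

In this section, $J=2$, and $x_n\in[0,1]$ is the share of the second option on subcarrier $n$. Let $c_n$ and $\boldsymbol A_n$ be the differences in profit and resource use between the two options. At multipliers $\boldsymbol\lambda$, the advantage of the second option is $c_n-\boldsymbol\lambda^T\boldsymbol A_n$. We only use that this is an affine function.

**Definition 3** (Loss and Defect). *Let $g_1,\dots,g_N$ be affine functions on a nonempty polytope $\Theta$. The loss and the defect are*

$$L(\boldsymbol x,\boldsymbol y)=\max_{\theta\in\Theta}\sum_n(x_n-y_n)g_n(\theta),\qquad \delta=\max_{\boldsymbol x\in[0,1]^N}\ \min_{\boldsymbol y\in\{0,1\}^N}L(\boldsymbol x,\boldsymbol y). \tag{4}$$

For computations, $\Theta$ is given by linear inequalities, possibly with auxiliary variables. The loss satisfies the triangle inequality. Choosing $\boldsymbol x$ to maximize $\sum_nx_ng_n(\theta)$ for some $\theta$ shows that $\delta\ge0$. *Complementing* subcarrier $n$ replaces $x_n$ by $1-x_n$ and $g_n$ by $-g_n$, which changes no loss.

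Let the functions $g_n$ span a space of dimension at most $d$. The *size* of subcarrier $n$ is

$$\sigma_n=\min\Big\{\max_\Theta g_n,\ \max_\Theta(-g_n)\Big\}. \tag{5}$$

A subcarrier with $\sigma_n\le0$ can be rounded without loss. The others are divided into *classes* $\{n:\ell\le\sigma_n<2\ell\}$, where $\ell$ ranges over the integer powers of two.

The subset sums of positive numbers have no large holes exactly when no number greatly exceeds the sum of its predecessors in increasing order [14]. This underlies the one-row algorithm in [12]. We prove an approximate counterpart in any dimension: a small defect forces every subcarrier to have enough smaller ones that are nearly parallel to it.

### A. Choice of a Multiplier

Fix a subcarrier $v$ in class $\ell$. Its two options are tied on

$$W=\{\theta\in\Theta:g_v(\theta)=0\},\qquad\text{and we put}\quad e_n=\max_W|g_n|. \tag{6}$$

The number $e_n$ measures how far $g_n$ is from a multiple of $g_v$. One multiplier reveals all these numbers approximately.

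**Proposition 1.** *There is $\theta_0\in W$ with $|g_n(\theta_0)|\ge e_n/\kappa$ for all $n$, where one may take*

1. *$\kappa=1$ if $d\le2$,*
2. *$\kappa=3sN$ if $\Theta\subset\mathbb R^s$,*
3. *$\kappa=N$ if $\Theta=-\Theta$ and all $g_n$ are linear.*

*Proof:* If $d\le2$, the restrictions of the $g_n$ to $W$ are multiples of one function. Maximize its absolute value.

For 2), let $W$ have dimension $k\ge1$, as the case $k=0$ is trivial. Draw $\theta$ uniformly from $W$. Suppose that $g_n$ is not constant on $W$ and, changing sign if necessary, that it attains $e_n$. Let $\psi$ be the density of $g_n(\theta)$. The cone from a maximizer over the section $\{g_n=t\}$ has relative volume $\psi(t)(e_n-t)/k\le1$. Hence $\psi(t)\le3s/(2e_n)$ for $|t|\le e_n/3$. The event $|g_n(\theta)|<e_n/(3sN)$ therefore has probability at most $1/N$. There are at most $N-1$ such events, since $e_v=0$.

For 3), we use Ball's plank theorem [15]. Given functionals of norm one on a finite-dimensional normed space and positive weights summing to one, some point of the unit ball makes each functional at least its weight in absolute value. Apply this with unit ball $W$ and equal weights to the functionals $g_n/e_n$ with $e_n>0$. ■

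### B. Rounding One Subcarrier

Complement $v$ if necessary so that $\max_\Theta g_v=\sigma_v$. Choose $\theta_+,\theta_-\in\Theta$ with $g_v(\theta_\pm)=\pm\sigma_v$. Complement the other subcarriers so that

$$a_n:=-g_n(\theta_-)\ge0 .$$

In particular, $a_v=\sigma_v$. These normalizations apply only while $v$ is considered.

For $\theta\in\Theta$, let $\tau=g_v(\theta)/\sigma_v\le1$. If $\tau\ge0$, then $(\theta+\tau\theta_-)/(1+\tau)\in W$, and so

$$|g_n(\theta)-\tau a_n|\le(1+\tau)e_n,\qquad\text{in particular}\quad |g_n(\theta_+)-a_n|\le2e_n. \tag{7}$$

If $\tau<0$, then $(\theta+|\tau|\theta_+)/(1+|\tau|)\in W$, and (7) gives $|g_n(\theta)-\tau a_n|\le(1+3|\tau|)e_n$.

Write $a(\boldsymbol z)=\sum_nz_na_n$ and $e(\boldsymbol z)=\sum_n|z_n|e_n$, identifying sets with their indicator vectors. Summing the two estimates shows that

$$a(\boldsymbol z)\ge3e(\boldsymbol z)\quad\Longrightarrow\quad\max_{\theta\in\Theta}\sum_nz_ng_n(\theta)\le a(\boldsymbol z)+2e(\boldsymbol z). \tag{8}$$

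Call $n$ *large* if $\sigma_n\ge\ell$, and *small* otherwise. Call it *parallel* if $a_n\ge3e_n$. The subcarrier $v$ is large and parallel. By (8), every parallel $n$ satisfies

$$\sigma_n\le a_n+2e_n\le\tfrac53a_n. \tag{9}$$

Define

$$\gamma_v=\min_{w,\boldsymbol\mu}\ \big[e_w+e(\boldsymbol\mu)+(a_w-a(\boldsymbol\mu))^+\big]. \tag{10}$$

Here $w$ ranges over the large parallel subcarriers with $a_w\le a_v$, and $\boldsymbol\mu\in[0,1]^N$ is supported on the small subcarriers. Once the $a_n$ and $e_n$ are known, (10) takes one linear program for each $w$.

**Proposition 2.** *Let $w$ attain (10). From any $\boldsymbol x\in[0,1]^N$, one can compute $\boldsymbol x'\in[0,1]^N$ with $x'_v,x'_w\in\{0,1\}$ and $L(\boldsymbol x,\boldsymbol x')\le9\gamma_v$, leaving all other large subcarriers unchanged.*

*Proof:* Let $(w,\boldsymbol\mu)$ be optimal. For each small $n$, allow $x'_n$ to vary in a subinterval of $[0,1]$ that has length $\mu_n$ and contains $x_n$. Let $x'_v,x'_w$ be binary. Every such $\boldsymbol x'$ has $e(\boldsymbol x-\boldsymbol x')\le\gamma_v$.

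If $w\ne v$, the attainable values of $a(\boldsymbol x')$ form a set

$$t_0+\{0,\ a_w,\ a_v,\ a_v+a_w\}+[0,a(\boldsymbol\mu)].$$

If $w=v$, the middle set is $\{0,a_v\}$. By (9), we have $a_v<2\ell\le2a_w+4e_w$. Every hole in the attainable set thus has length at most $(a_w-a(\boldsymbol\mu))^++4e_w\le4\gamma_v$. Moreover, $a(\boldsymbol x)$ lies in the convex hull of this set.

If $a(\boldsymbol x)\ge t_0+3\gamma_v$, we can therefore choose $\boldsymbol x'$ with $3\gamma_v\le a(\boldsymbol x-\boldsymbol x')\le7\gamma_v$. By (8), the loss is at most $9\gamma_v$.

Otherwise, set $x'_v=x'_w=0$ and change nothing else. Then $\boldsymbol x-\boldsymbol x'$ is nonnegative and supported on parallel subcarriers, and $a(\boldsymbol x-\boldsymbol x')<3\gamma_v$. By (8), the loss is at most $5\gamma_v$. ■

### C. Consequences of a Small Defect

We next bound $\gamma_v$ by the defect. The difficulty is that a fraction of $v$ might be matched by a difference of large subcarriers, without any small ones. We move the multiplier to a point at which such differences are too expensive. Put

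$$\nu_\ell=\sum_{n:\,\sigma_n\ge\ell}\frac{\ell}{\sigma_n}. \tag{11}$$

**Proposition 3.** *Every $v$ in class $\ell$ satisfies $\gamma_v\le120\,\kappa\nu_\ell\delta$.*

*Proof:* Let $\eta=\kappa\nu_\ell\delta$. Since $\nu_\ell>1/2$, we have $\delta\le\kappa\delta\le2\eta$. If $\ell\le24\eta$, the choice $w=v$, $\boldsymbol\mu=\boldsymbol0$ gives $\gamma_v\le48\eta$. Assume from now on that $\ell>24\eta$.

*Step 1: Moving the multiplier.* Take $\theta_0$ from Proposition 1. For $t\ge0$, put

$$h_n(t)=g_n(\theta_0)-ta_n=(1+t)\,g_n\Big(\frac{\theta_0+t\theta_-}{1+t}\Big). \tag{12}$$

For a large parallel $n$, the set $\{t:0<h_n(t)\le2\delta\}$ is an interval, closed on the left and open on the right. By (9), its length is at most $2\delta/a_n\le4\delta/\sigma_n$. Let $t^*$ be the least $t\ge0$ outside all these intervals. Then

$$\beta:=\kappa t^*\le4\eta/\ell<1/6 .$$

Write $h_n=h_n(t^*)$. Some large parallel $u$ has $h_u=0$. Indeed, we can take $u=v$ if $t^*=0$, and otherwise $t^*$ is the right endpoint of one of the intervals.

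The choice of $\theta_0$ gives

$$e_n\le\kappa|h_n|+\beta a_n\qquad\text{for all }n. \tag{13}$$

If $n$ is not parallel, then $a_n<3e_n$, and (13) yields

$$a_n\le6\kappa|h_n|. \tag{14}$$

Among $v$ and the large parallel subcarriers with $|h_n|\le2\delta$, let $w$ minimize $a_n$. Then $a_w\le\min\{a_u,a_v\}<2\ell$. Either $w=v$ and $e_w=0$, or (13) applies. In both cases,

$$e_w\le2\kappa\delta+2\beta\ell\le12\eta. \tag{15}$$

*Step 2: Rounding a test point.* Let $H^+$ maximize $a(H)$ among the sets $H$ of small subcarriers with all $h_n\le0$ and $\sum_H|h_n|\le2\delta$. Define $H^-$ in the same way with all $h_n>0$. These two sets are disjoint.

Let $y^0_n=1$ if $h_n>0$, and $y_n^0=0$ otherwise. For $\xi\in[0,a_w]$, obtain $\boldsymbol x$ from $\boldsymbol y^0$ by raising coordinate $u$ to $\xi/a_u$. Some binary $\boldsymbol y$ has $L(\boldsymbol x,\boldsymbol y)\le\delta$. Let $F^+$ and $F^-$ be the sets on which $\boldsymbol y$ is larger and smaller than $\boldsymbol y^0$, respectively.

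Evaluating the loss at the multiplier in (12) with $t=t^*$ gives

$$\sum_{n\in F^+\cup F^-}|h_n|\le2\delta. \tag{16}$$

By the choice of $t^*$, the set $F^-$ contains no large parallel subcarrier. By (14), the nonparallel members of $F^+\cup F^-$ have total $a_n$ at most $24\eta$.

Suppose that $F^+$ contains a large parallel subcarrier. Then $a(F^+)\ge a_w$ by (16). The loss at $\theta_-$ gives $a(F^+)-a(F^-)-\xi\le\delta$. Discarding the nonparallel members of $F^-$, we obtain

$$a(H^-)\ge a_w-\xi-26\eta. \tag{17}$$

Suppose instead that $F^+$ contains none. The loss at $\theta_+$, together with (7), (13), (16) and $h_u=0$, gives

$$\delta\ge(1-2\beta)\xi-(1+2\beta)a(F^+)-4\kappa\delta .$$

Hence $a(F^+)\ge(1-4\beta)\xi-5\kappa\delta\ge\xi-42\eta$. Discarding the nonparallel members of $F^+$, we obtain

$$a(H^+)\ge\xi-66\eta. \tag{18}$$

*Step 3: Collecting the small subcarriers.* Let $H=H^+\cup H^-$. If $a(H)<a_w-92\eta$, choose $\xi$ strictly between $a(H^+)+66\eta$ and $a_w-a(H^-)-26\eta$. This $\xi$ lies in $[0,a_w]$ and violates both (17) and (18), which is impossible. Thus $a(H)\ge a_w-92\eta$.

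Scale the indicator vector of $H$ down to a vector $\boldsymbol\mu$ with $a(\boldsymbol\mu)=\min\{a(H),a_w\}$. By (13),

$$e(\boldsymbol\mu)\le4\kappa\delta+\beta a_w\le16\eta .$$

With (15), this gives $\gamma_v\le(12+16+92)\eta$. ■

### D. Integrality Gap Bounds

The rounding method treats the classes in order of decreasing $\ell$. For each class, it performs two steps.

1. While the class has more than $d$ fractional subcarriers, move $\boldsymbol x$ along a linear dependency among their functions $g_n$ until one of them becomes binary.
2. While the class has a fractional subcarrier, apply Proposition 2 to it.

Finally, it rounds the subcarriers with $\sigma_n\le0$.

**Proposition 4.** *For rational data, the method runs in polynomial time. It rounds every $\boldsymbol x\in[0,1]^N$ with loss at most*

$$\hat\delta=9d\sum_{\ell}\ \max_{v\text{ in class }\ell}\gamma_v,$$

*where the sum is over the nonempty classes. The number $\hat\delta$ is computable in polynomial time, and*

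$$\delta\le\hat\delta\le2160\,d\kappa N\,\delta. \tag{19}$$

*Proof:* Step 1 and the final rounding cause no loss. Step 2 creates no fractional large subcarrier, so it applies Proposition 2 at most $d$ times per class. The triangle inequality bounds the total loss by $\hat\delta$. As this holds for every $\boldsymbol x$, we have $\delta\le\hat\delta$.

Each subcarrier contributes at most $1+\frac12+\frac14+\dots=2$ to $\sum_\ell\nu_\ell$. Proposition 3 now gives the upper bound in (19).

The data in (10) are found by linear programming and do not depend on $\boldsymbol x$. There are at most $N$ updates in Steps 1 and 2. After a case distinction, each can be written as an affine map of $\boldsymbol x$ whose coefficients have size polynomial in the instance. All numbers therefore keep polynomial size. ■

The linear discrepancy of a matrix $\boldsymbol V$ with $N$ columns is

$$\operatorname{lindisc}(\boldsymbol V)=\max_{\boldsymbol x\in[0,1]^N}\ \min_{\boldsymbol y\in\{0,1\}^N}\|\boldsymbol V(\boldsymbol x-\boldsymbol y)\|_\infty .$$

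**Theorem 1.** *There are deterministic polynomial-time algorithms with the following guarantees.*

1. *For RAPs with two options per subcarrier, the recovery factor is $f=4320N$ if $s=1$, and $f=6480\,s(s+1)N^2$ for any $s$. If $\Gamma$ is finite, it is approximated within a factor $2f$.*
2. *The linear discrepancy of a rational matrix with $N$ columns and rank $d$ is approximated within a factor $2160\,dN^2$, and within $4320N$ if $d\le2$. Any given rational $\boldsymbol x\in[0,1]^N$ is rounded with error at most this factor times the linear discrepancy.*

*Proof:* For 2), let $\Theta$ be the unit ball of the $\ell_1$ norm and $g_n(\theta)=\theta^T\boldsymbol V_n$. Then $\delta=\operatorname{lindisc}(\boldsymbol V)$, and Propositions 1 and 4 apply.

For 1), scale the constraints so that $\boldsymbol A$ and the given $\boldsymbol b$ are integral. Let $C=\sum_n|c_n|$, so that a finite $\Gamma$ is at most $C$. Take

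$$\Theta=[0,\Lambda]^s,\qquad \Lambda=2(f+1)C+1,\qquad g_n(\boldsymbol\lambda)=c_n-\boldsymbol\lambda^T\boldsymbol A_n .$$

Then $d=s+1$ is admissible, and

$$L(\boldsymbol x,\boldsymbol y)=\boldsymbol c^T(\boldsymbol x-\boldsymbol y)+\Lambda\,\|(\boldsymbol{Ay}-\boldsymbol{Ax})^+\|_1. \tag{20}$$

Definition 1 with right-hand side $\boldsymbol{Ax}$ shows that $\delta\le\Gamma$. Hence $\hat\delta\le f\Gamma\le fC$.

Round an optimal solution $\boldsymbol x$ of the relaxation. By (20), the result loses at most $\hat\delta$ in the objective and exceeds each entry of $\boldsymbol{Ax}$ by less than $1/2$. By integrality, it is feasible.

For the estimate of $\Gamma$, consider any real $\boldsymbol b$ with $D(\boldsymbol b)>-\infty$. The same argument applies to $\boldsymbol b'=(\boldsymbol b+\lfloor\boldsymbol b\rfloor)/2$, whose fractional parts are below $1/2$. The function $P$ has the same finite value at $\boldsymbol b$, $\boldsymbol b'$ and $\lfloor\boldsymbol b\rfloor$. Since $D$ is concave and $D\ge P$,

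$$D(\boldsymbol b)-P(\boldsymbol b)\le2\big(D(\boldsymbol b')-P(\boldsymbol b')\big)\le2\hat\delta .$$

Thus $\Gamma\le2\hat\delta\le2f\Gamma$. ■

## IV. Lower Bounds on the Integrality Gap

### A. Sum Rate Maximization with Two Options

Let $\lambda_1(\mathcal L)$ be the length of a shortest nonzero vector of a lattice $\mathcal L$. In the problem $\mathrm{GapSVP}_\varphi$, one is given a rational basis of a full-rank lattice and must distinguish $\lambda_1\le1$ from $\lambda_1>\varphi$. We use the following standard assumption of lattice cryptography; see [16].

**Assumption L.** *For no constant $c$ does $\mathrm{GapSVP}_\varphi$ with $\varphi=S^c$, where $S$ is the input length, have a randomized polynomial-time algorithm.*

We first pass to a cyclic group, using a construction of Paz and Schnorr [17]. Given generators $\alpha_1,\dots,\alpha_m$ of $\mathbb Z_q$, the *length* of a residue is the least number of terms $\pm\alpha_i$ that sum to it.

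**Proposition 5.** *Given a lattice $\mathcal L$ of dimension $k$ and an integer $\varphi\ge8k$, one can compute $q$ and generators $\alpha_1,\dots,\alpha_m\in\{0,\dots,q-1\}$ of $\mathbb Z_q$, in time polynomial in $S+\log\varphi$, such that:*

1. *If $\lambda_1(\mathcal L)>\varphi$, every residue is a subset sum of the generators.*
2. *If $\lambda_1(\mathcal L)\le1$, some residue has length at least $\varphi/(32k)$.*

*Proof:* By Banaszczyk's transference theorem [18], the product of $\lambda_1(\mathcal L)$ and the covering radius of the dual lattice $\mathcal L^*$ lies in $[1/2,k/2]$. The covering radius of $(\varphi/k)\mathcal L^*$ is thus at most $1$ in case 1) and at least $\varphi/(2k)$ in case 2).

Compute an upper triangular basis $\boldsymbol B$ of this lattice. Choose an integer $Q\ge k$ of polynomial bit length such that $Q\boldsymbol B$ is integral and $\|(Q\boldsymbol B)^{-1}\|_2\le1/2$. Obtain $\boldsymbol B'$ from $Q\boldsymbol B$ by placing ones directly below the diagonal.

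The map $\boldsymbol B'(Q\boldsymbol B)^{-1}$ changes Euclidean lengths by a factor in $[1/2,3/2]$. Hence $\mathcal L'=\boldsymbol B'\mathbb Z^k$ has covering radius at most $2Q$ in case 1) and at least $Q\varphi/(4k)$ in case 2).

Deleting the first row and last column of $\boldsymbol B'$ leaves a matrix of determinant one. The group $\mathbb Z^k/\mathcal L'$ is therefore cyclic, and the Smith normal form identifies it with some $\mathbb Z_q$. As generators, take the images of the unit vectors multiplied by $2^i$, for all $1\le2^i\le4Q$.

The subset sums of these vectors include $\{0,\dots,4Q\}^k$, which meets every coset in case 1). In case 2), some integer point has distance at least $Q\varphi/(4k)-Q\ge Q\varphi/(8k)$ from $\mathcal L'$. Each generating vector has norm at most $4Q$, which gives the claim. ■

**Theorem 2.** *Let $\varepsilon>0$. Under Assumption L, no polynomial-time method for the SRMP with $J=2$ has recovery factor $N^{1-\varepsilon}$. Neither $\Gamma$ for this problem nor the linear discrepancy of matrices with two rows can be approximated within $N^{1-\varepsilon}$ in polynomial time.*

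*Proof:* Apply Proposition 5, and let $T\ge4$ be an integer to be chosen later. We will take $\varphi>256kT$. If $q<8T$, case 2) is then impossible, so assume $q\ge8T$.

*Construction.* Let $G$ consist of the numbers $q+\alpha_1,\dots,q+\alpha_m$ and $2m+4$ copies of $q$. A *block* with scale $\ell$ and tilt $\tau$ has one on/off subcarrier for each $z\in G$. Its power is $z\ell/q$, and its rate is $1+\tau$ times its power. Each power lies in $[\ell,2\ell)$, and the total lies between $(3m+4)\ell$ and $(4m+4)\ell$.

Put $\ell_j=q2^{-j}$, and define $Z\ge1$ by $4T\le\ell_Z<8T$. The instance consists of

- *central blocks* with scale $q$ and tilts $i/q$, for $|i|\le2T$;
- *outer blocks* with scale $\ell_j$ and tilts $\pm i/\ell_j$, for $1\le j\le Z$ and $T<i\le2T$;
- two *end blocks* with tilts $\pm2T/\ell_Z$, each made of $8T(2m+4)$ subcarriers of power one.

All tilts lie in $[-1/2,1/2]$, and $N=O(mT\log q)$. Let $\boldsymbol V$ have the columns $(p_n,r_n)^T$.

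List the blocks by decreasing tilt, with the end blocks first and last. A relaxed optimum $\boldsymbol x$ takes a prefix of this list and splits at most one subcarrier. If the prefix ends in a block of tilt $\tau$, every binary $\boldsymbol y$ satisfies

$$\boldsymbol r^T(\boldsymbol x-\boldsymbol y)=(1+\tau)\,\boldsymbol p^T(\boldsymbol x-\boldsymbol y)+\sum_n|x_n-y_n|\,p_n|\tau_n-\tau|. \tag{21}$$

*Case 1: The gap is small at every budget.* The subset sums of $G$ include every integer in $[2mq,(2m+4)q]$. To see this, match the residue with the first $m$ numbers and add copies of $q$.

Consider a budget $p$ at which a subcarrier is split. If it lies in an end block, dropping it loses at most $3/2$. Otherwise, let it lie in a block $B$ of scale $\ell$, and let $p'$ be the total power of the preceding blocks.

On either side of $B$, consider the next two blocks, or only the end block if it comes first. They have total power at least $(2m+4)\ell$, and their individual powers are below $4\ell$. Their tilts differ from that of $B$ by at most $4/\ell$.

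Delete $B$ from the list. The interval $[p-(2m+4)\ell,\ p-2m\ell]$ has length $4\ell$ and lies within $(2m+4)\ell$ of $p'$. Some prefix of the remaining list therefore has its power in this interval. A subset of $B$ completes this prefix to a feasible allocation with unused power below one. By (21),

$$\Gamma\le\tfrac32+(2m+4)\ell\cdot\frac4\ell\le8m+18. \tag{22}$$

To bound $\operatorname{lindisc}(\boldsymbol V)$, take any $\boldsymbol x\in[0,1]^N$. By complementing all subcarriers, assume that it uses at most half of the total power. Divide its power between a fractional prefix and a fractional suffix of the list. As the division varies, the rate moves continuously from the smallest to the largest value possible at this power. Some division therefore reproduces $\boldsymbol{Vx}$.

Round the prefix as above, and round the suffix as the complement of a prefix. Each rounding acts within two blocks of its split. They do not interfere, because for $T\ge4$ half of the total power exceeds that of any five blocks. Thus $\operatorname{lindisc}(\boldsymbol V)\le16m+36$.

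*Case 2: The gap is large at many budgets.* For $u\in\{0,\dots,q-1\}$, let the budget be $u$ plus the total power of all subcarriers with positive tilt. The relaxed optimum $\boldsymbol x$ ends in the block of tilt zero. Call $u$ *good* if some binary $\boldsymbol y$ has $\|\boldsymbol V(\boldsymbol x-\boldsymbol y)\|_\infty<T/2$. By (21), any feasible $\boldsymbol y$ with integrality gap below $T/2$ has this property.

For such a $\boldsymbol y$, the sum in (21) is below $T$. Changing a subcarrier in an outer block contributes more than $T$, and changing one in an end block contributes more than $1/4$. So no outer subcarrier and fewer than $4T$ end subcarriers change. Comparing powers modulo $q$ shows that $u$ is a residue of length at most $N$ plus an integer of absolute value at most $5T$.

Some residue has length $\Delta\ge\varphi/(32k)$. Along a shortest representation of it, at least $\Delta/(2N+1)$ partial sums have pairwise differences of length greater than $2N$. The translates by these sums of the set of residues of length at most $N$ are disjoint. The fraction of good $u$ is therefore at most

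$$32k\,(10T+1)(2N+1)/\varphi. \tag{23}$$

*Parameters.* For polynomial $\varphi$ and large $S$, both $m$ and $\log q$ are at most $S^{c_0}$, with an absolute constant $c_0$. Choose $T$ as a fixed power of $S$ so large that $N^{1-\varepsilon}(16m+36)<T/2$. Then choose $\varphi=S^c$ so large that (23) is at most $1/2$.

In case 2), both $\Gamma$ and $\operatorname{lindisc}(\boldsymbol V)$ are at least $T/2$. Approximating either within $N^{1-\varepsilon}$ thus separates the cases.

For recovery, run the method on a random $u$, as with the random targets in [19]. A recovery factor $N^{1-\varepsilon}$ always gives an integrality gap below $T/2$ in case 1). In case 2), this happens with probability at most $1/2$. Each of the three algorithms would therefore contradict Assumption L. ■

### B. Sum Rate Maximization with Three or More Options

Every feasible method for the SRMP has recovery factor $J^N$. Indeed, $D$ takes all values from zero to the largest sum rate, and each lies at most $\Gamma$ above one of at most $J^N$ achievable sum rates. The largest sum rate is thus at most $J^N\Gamma$. With a third option, this trivial bound is nearly the best possible.

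We reduce from 3-SAT in which every literal occurs exactly twice, which is NP-complete [20]. The way literals and clauses compete for subcarriers follows the orientation gadgets of [21], [22], and the digit encoding is the usual one for subset sum. The additional task is to close the gap at every integer budget.

**Theorem 3.** *Fix $J\ge3$ and $0<\varepsilon<1$. Consider SRMP instances with at most $J$ options per subcarrier, with zero duality gap at every nonnegative integer budget, and with $\Gamma\le1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves an integrality gap below $J^{N-N^\varepsilon}$ on all these instances and budgets.*

*Proof:* Every rate will equal the corresponding power, so a subcarrier is described by a set of integers. Call the literals and clauses *nodes*, and number them $i=0,\dots,k-1$. Put $U_i=8^i$ and $Q=8^k$. The *lower* subcarriers are

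- $\{0,U_i\}$ and $\{0,2U_i,4U_i\}$ for each node $i$;
- $\{0,2U_z,2U_{\neg z}\}$ for each variable $z$;
- $\{0,U_l,2U_C\}$ for each occurrence of a literal $l$ in a clause $C$;
- one subcarrier $\{0,Q\}$.

The $t=3k+1$ *upper* subcarriers are $\{0,\ 2Q-2^i,\ 2Q\}$ for $i=0,\dots,3k$.

*A sum of $Q-1$ yields a satisfying assignment.* Such a sum uses neither an upper subcarrier nor the number $Q$. The total coefficient of each $U_i$ is at most $11$, and all octal digits of $Q-1$ equal $7$. By induction from the lowest digit, every coefficient equals $7$.

A node's own two subcarriers supply at most $5$, so it receives at least $2$ from variable and occurrence subcarriers. Make a literal true if it receives its variable's subcarrier, and set any remaining variables arbitrarily. Every clause receives the subcarrier of some occurrence. The literal concerned gets at most $1$ from its other occurrence, so it is true.

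*A satisfying assignment yields all sums.* Reserve each variable's subcarrier for its true literal. Reserve the occurrences of false literals for these literals, and all other occurrences for their clauses. Each node can then produce every digit from $0$ to $7$ independently. With $\{0,Q\}$, the lower subcarriers produce all integers in $[0,2Q)$.

Using the upper options $0$ and $2Q$, we reach all integers in $[0,2Qt]$. Using only nonzero upper options, we reach all integers in $(2Qt-2Q,\,2Qt]$ without any lower subcarrier. Now switch the lower subcarriers to their largest values one at a time. Each switch shifts this interval by at most $Q$. Hence every integer up to the largest possible sum is attained.

*Amplification.* Let $n_0$ be the number of subcarriers so far. Put $N=\lceil n_0^{1/\varepsilon}\rceil$ and $h=N-n_0\ge N-N^\varepsilon$. Multiply all numbers by $J^h$, and add the subcarriers $J^i\cdot\{0,\dots,J-1\}$ for $0\le i<h$.

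For a satisfiable formula, all integers up to the largest sum are still attained. The gap is then zero at integer budgets, and $\Gamma\le1$. At the budget $QJ^h-1$, the dual bound equals the budget. An integrality gap below $J^h$ forces the original subcarriers to sum to $(Q-1)J^h$, and thus reveals a satisfying assignment. ■

The ties between options are not essential. Replace each rate $p$ by $p-\zeta p^2$, with $\zeta>0$ so small that no sum rate changes by more than one. The tables become strictly concave, $\Gamma$ stays at most $2$, and the lower bound decreases by at most one.

### C. Sum Power Minimization and Max-Min Fairness

Theorems 2 and 3 use numbers with many bits. If there are many users and an option may serve several of them, as (1) allows, small integers suffice.

**Theorem 4.** *Consider systems with arbitrarily many users and a constant number of options per subcarrier. Each option serves at most $12$ users at rates in $\{1,2,3\}$, and its power is its total rate. It is NP-hard to find an allocation giving every user a positive rate, even under both of the following promises:*

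1. *The SPMP has zero duality gap for every nonnegative integer demand vector with a feasible relaxation.*
2. *The all-ones demand vector is feasible.*

*In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees feasibility for the SPMP, or any approximation factor for the MMFP, on these systems.*

*Proof:* Start from the same version of 3-SAT. For each occurrence of a literal, create a *group* of six users, identified with the edges of the complete graph on four vertices. A *load* on a group is a nonnegative integer rate vector with sum at most $3$. It is *narrow* if its support lies in a star, that is, in the three edges at one vertex. Otherwise, it is *wide*.

Each variable has a subcarrier, which may put any loads on its four groups as long as all wide loads belong to the same literal. Each clause has a subcarrier, which may put any loads on its three groups as long as at most two are wide. Even with time-sharing, a group receives a total rate of at most $6$.

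Suppose that the formula is satisfiable. Permit wide loads from the variable subcarriers on the groups of true literals, and from the clause subcarriers on the groups of false literals.

Let $\boldsymbol z$ be an integer demand vector for a group, with sum $|\boldsymbol z|\le6$. Each edge lies in two of the four stars, so some star carries at least $|\boldsymbol z|/2\ge|\boldsymbol z|-3$. Serve $(|\boldsymbol z|-3)^+$ units on this star by a narrow load. The subcarrier that is permitted a wide load serves the rest. Every integer demand vector with a feasible relaxation is thus met exactly, at a power equal to the total demand. This proves both promises.

Conversely, two stars never cover all six edges. If every user has a positive rate, each group therefore receives a wide load. Every clause has a group on which its own load is narrow, and this group receives a wide load from its variable. Making the corresponding literals true is consistent and satisfies the formula. ■

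The proof also works with real loads. For a satisfiable formula, the rate region is then exactly a product of simplices, and power is linear in the rates. The hardness therefore persists when the time-sharing condition of [1] holds exactly.

### Practical Comments

1. The method of Section III needs only linear programming, and it does not need to know $\Gamma$. We have not optimized the constants. For the SRMP, its guarantee improves on that of [2] only if $N\Gamma$ is small compared with the largest rate. One can run both methods and keep the better result.
2. For the SPMP, $\Gamma$ is infinite as soon as some demand vector can be met only by time-sharing. With two options, Proposition 4 still applies to any bounded multiplier set. By (20), this corresponds to a finite penalty per unit of missed demand.
3. The losses in Theorems 2 and 3 are large compared with $\Gamma$, but small compared with the sum rate. They are consistent with the approximation schemes for knapsack problems [23] and with the asymptotic optimality shown in [2].

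## V. Conclusions

We studied whether a uniformly small duality gap can be turned into a good allocation in polynomial time. With two options per subcarrier, it can, up to a polynomial factor and under any number of constraints. For sum rate maximization, the factor is linear in $N$, and this exponent is optimal under Assumption L. With three or more options, the factor is exponential unless $\mathrm P=\mathrm{NP}$. With shared subcarriers and many users, finding a feasible allocation is NP-hard even under exact time-sharing.

Two questions remain open. For two options and a fixed number $s\ge2$ of constraints, our bounds place the best exponent of $N$ between one and two. We also do not know whether Theorem 4 holds when each subcarrier serves only one user.
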